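\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cL}{\mathcal L}
\newcommand{\col}{\mathrm{col}}
\newcommand{\es}{e_{\mathrm{stat}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Provable Gaussian Embedding by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Gaussian embedding describes dependent vectors on a graph through one shared low rank matrix. Yu, Yang, Zhao, Kolar and Wang showed that this matrix can be learned from a single observation of the graph: gradient descent on its factor converges linearly up to the statistical error, and a convex relaxation attains the same rate. We give a short, self-contained proof of both results. Each step of the non-convex method is exactly a gradient step for a linear least squares problem, so its progress follows by completing a square. The probabilistic part is one Chernoff bound. The proof lowers the sufficient number of nodes from order $p^2$ to order $rp$, for dimension $p$ and rank $r$. We also correct the step size condition, in which the norm of the initial matrix was printed in place of the norm of its factor, and we show that the theorem is false without a correction.
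\end{abstract}

\section{Introduction}

Exponential family embeddings \cite{rudolph} represent high-dimensional data by modeling each observation conditionally on its neighbors in a known graph. In the Gaussian case there are $m$ nodes, each carrying a vector in $\RR^p$, and all the conditional means are governed by one matrix $M^*=V^*V^{*\top}$ of rank $r$. Only one vector per node is seen, and these vectors are dependent.

The main theorem of Yu, Yang, Zhao, Kolar and Wang \cite{source} states that gradient descent from a spectral initialization approaches $V^*$ at a linear rate, up to the statistical error. A companion theorem treats nuclear norm regularization. Their proof controls the Hessian by Gaussian concentration for Lipschitz functions, and the noise by a separate polarization argument. It then imports the optimization theory from \cite{negahban} and \cite{ygk}.

We prove both theorems directly. Beyond basic linear algebra and Markov's inequality, the only outside fact used is the standard net bound for the spectral norm. There are three simplifications.

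{\bf 1)} We linearize $V\mapsto VV^\top$ at the current iterate. If $D$ is the error of that iterate and $J$ is the Jacobian of the residual, the gradient equals $J^*(JD-w)$, where $w$ collects both the noise and the nonlinearity. When $\eta\|J\|^2\le1$,
\[
\|D-\eta J^*(JD-w)\|_F^2\le\|D\|_F^2-\eta\|JD\|_F^2+\eta\|w\|_F^2 .
\]
This line replaces the usual separate estimates for local curvature and for the size of the gradient. The cross terms cancel, so there is nothing to balance.

{\bf 2)} One two-term identity supplies all the geometry of the factorization. It bounds $\|JD\|_F$ from below, and it also converts the error of the initial matrix into an error of its factor.

{\bf 3)} The Hessian and the noise are both functions of the quadratic forms $XAX^\top$ and $XA^2X^\top$, where $X$ is the data and $A$ is the adjacency matrix. One Chernoff bound controls both. The convex theorem then follows by counting negative eigenvalues.

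The step size condition printed in \cite{source} needs a correction, explained after Theorem~\ref{thm:nonconvex}. Apart from this, our hypotheses are those of \cite{source} or weaker.

\subsection{Related Work}

\paragraph{Low rank matrix estimation.}
Local convergence of factored gradient descent is well understood \cite{tu,bks,cw,ygk}. Even for noiseless least squares, Tu et al.\ \cite{tu} obtain it by verifying a regularity condition through three lemmas (their Lemmas 5.7--5.9), with a further lemma to compare distances. Chen and Wainwright \cite{cw} allow noise and verify local descent, Lipschitz and smoothness conditions. More recently, Cui and Xu \cite{cui} add a regularizer that leaves the iterates unchanged and prove local strong convexity of the augmented objective. Cheng \cite{cheng} uses a secant inequality in a noiseless model. Several of these works cover general losses, whereas our shortcut uses that the loss is quadratic.

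The inequalities in Lemma~\ref{lem:align} are known. The first is standard (see \cite[Proposition 2.4]{cheng}). The second is \cite[Lemma 5.4]{tu} with a weaker constant, and we derive it by the sum-and-difference factorization familiar from \cite{powers}. For the convex problem, the usefulness of the semidefinite constraint is a theme of \cite{slawski}.

\paragraph{Landweber iteration.}
In inverse problems, gradient descent for nonlinear least squares is called Landweber iteration. The idea of comparing the residual with its linearization at the current iterate comes from the analysis of Hanke, Neubauer and Scherzer \cite{hanke}. Linear rates under Lipschitz stability are proved in \cite{dehoop}. The same linearization underlies Gauss--Newton methods for matrix recovery \cite{zilber}. We combine it with a rotation of the target and a projection of the noise onto the range of $J$. The projection produces exactly the statistical error of \cite{source}.

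\paragraph{Gaussian quadratic forms.}
The Chernoff bound for weighted chi-square sums \cite{laurent} and the net argument \cite{vershynin} are classical. Our contribution is the short route from these tools to the theorems of \cite{source}.

\section{Background}

We write $\langle B,C\rangle=\tr(B^\top C)$. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\sigma_i(\cdot)$ is the $i$-th largest singular value. For a linear map $J$ between matrix spaces, the adjoint $J^*$ and the norm $\|J\|$ refer to the Frobenius inner product.

\paragraph{Weyl's inequality.}
Adding $C$ to a matrix moves each singular value by at most $\|C\|_2$. If both matrices are symmetric, the same holds for the ordered eigenvalues.

\paragraph{Nets.}
There is a set $\mathcal N$ of at most $9^p$ unit vectors in $\RR^p$ such that $\|W\|_2\le2\max_{v\in\mathcal N}|v^\top Wv|$ for every symmetric $W\in\RR^{p\times p}$ \cite[Lemmas 5.2 and 5.4]{vershynin}.

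\section{Gaussian Embedding Model}

Let $A\in\RR^{m\times m}$ be the adjacency matrix of an undirected graph, and let $c_j$ be the set of neighbors of node $j$. We observe $X=(x_1,\dots,x_m)\in\RR^{p\times m}$. As in \cite{source}, the stacked columns of $X$ have a joint law $N(0,\Sigma_{\col})$ under which
\begin{equation}\label{eq:model}
x_j\mid x_{c_j}\sim N\Big(M^*\sum_{k\in c_j}x_k,\ \Sigma_j\Big),\qquad M^*=V^*V^{*\top},\quad V^*\in\RR^{p\times r}.
\end{equation}
The covariances $\Sigma_j$ are unknown. The matrix $M^*$ has rank $r$, and we put $\sigma=\sigma_r(M^*)>0$.

\subsection{Estimation Procedures}

Set $Y=XA/\sqrt m$ and $Q=X/\sqrt m-M^*Y$. Both procedures of \cite{source} use the loss
\begin{equation}\label{eq:loss}
\cL(M)=\frac1{2m}\sum_{j=1}^m\Big\|x_j-M\sum_{k\in c_j}x_k\Big\|_2^2=\frac12\big\|(M-M^*)Y-Q\big\|_F^2 .
\end{equation}
Its gradient is $\nabla\cL(M)=(M-M^*)H-E$, where
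\[
H=YY^\top=\tfrac1mXA^2X^\top,\qquad S=\tfrac1mXAX^\top,\qquad E=QY^\top=S-M^*H .
\]

\paragraph{Convex Relaxation.}
The estimator $\hat M$ minimizes $\cL(M)+\lambda\|M\|_*$ over symmetric $M\succeq0$.

\paragraph{Non-convex Optimization.}
With $f(V)=\cL(VV^\top)$ for $V\in\RR^{p\times r}$, the iterates are
\[
V^{(t+1)}=V^{(t)}-\eta\nabla f(V^{(t)}).
\]

\section{Theoretical Result}

We work under the two assumptions of \cite{source}. All proofs are in Appendix~\ref{app}.

\paragraph{Assumption EC.} $c_{\min}I\preceq\EE H\preceq c_{\max}I$ for constants $0<c_{\min}\le c_{\max}<\infty$.

\paragraph{Assumption SC.} $\|A\|_2\le\rho_0$ and $\|\Sigma_{\col}^{1/2}\|_2\le\rho_0$ for a constant $\rho_0$.

\medskip
Following \cite{source}, let $\kappa_\mu=c_{\min}/2$ and $\kappa_L=2c_{\max}$. Randomness enters the two theorems only through the next lemma.

\begin{lemma}\label{lem:conc}
Assume (EC) and (SC). There is $c>0$, depending only on $\rho_0$ and $c_{\min}$, such that for each $0<\delta\le\kappa_\mu$, with probability at least $1-4\cdot9^pe^{-cm\delta^2}$, we have $\|E\|_2\le\delta$ and
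\begin{equation}\label{eq:H}
\kappa_\mu I\preceq H\preceq\kappa_LI .
\end{equation}
\end{lemma}

In particular, \eqref{eq:H} fails with probability exponentially small in $m$ once $m$ exceeds a constant multiple of $p$. We use it in the form
\begin{equation}\label{eq:Y}
\kappa_\mu\|W\|_F^2\le\|WY\|_F^2\le\kappa_L\|W\|_F^2\qquad\text{for all }W\in\RR^{p\times p}.
\end{equation}

\subsection{Convex Relaxation}

The following is the convex theorem of \cite{source}, with the constant $2$ in place of $32$.

\begin{theorem}\label{thm:convex}
If \eqref{eq:H} holds and $\lambda\ge\|E\|_2$, then $\|\hat M-M^*\|_F\le2\sqrt r\,\lambda/\kappa_\mu$.
\end{theorem}

For $t>0$, take $\lambda=\delta=\sqrt{(p\log9+t)/(cm)}$, with $m$ large enough that $\delta\le\kappa_\mu$. The hypotheses then hold with probability at least $1-4e^{-t}$, which gives the rate $\kappa_\mu^{-1}\sqrt{rp/m}$ of \cite{source}.\footnote{An auxiliary lemma of \cite{source} asserts a failure probability exponentially small in $m$ at a threshold of order $\sqrt{p/m}$. That assertion is part of neither theorem, and it fails for fixed $p$. In the model of Proposition~\ref{prop:step}, $\sqrt m\,E_{22}$ has a nondegenerate normal limit.}

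\subsection{Non-convex Optimization}

\paragraph{Subspace distance.}
Let $d(V,V^*)$ be the minimum of $\|V-V^*O\|_F$ over orthogonal $O\in\RR^{r\times r}$.

\begin{lemma}\label{lem:align}
For every $V\in\RR^{p\times r}$ there is an orthogonal $O$ such that $D=V-V^*O$ satisfies $\|D\|_F=d(V,V^*)$ and
\[
\|VD^\top+DV^\top\|_F^2\ge2\sigma_r(V)^2\|D\|_F^2,\qquad
\|VV^\top-M^*\|_F^2\ge\frac\sigma2\|D\|_F^2 .
\]
\end{lemma}

\paragraph{Statistical error.}
Define
\[
\es=\sup\big\{\langle\nabla\cL(M^*),\Delta\rangle:\ \Delta=\Delta^\top,\ \rank\Delta\le2r,\ \|\Delta\|_F=1\big\}.
\]
The definition in \cite{source} asks for rank exactly $2r$. When such matrices exist they are dense in our set, so the value is the same. Since $\nabla\cL(M^*)=-E$ and $\|\Delta\|_*\le\sqrt{2r}$, we have $\es\le\sqrt{2r}\,\|E\|_2$.

\paragraph{Initialization.}
We use the least squares initialization of \cite{source}. Let $M^{(0)}=H^{-1}S$ and let $\tilde M$ be its symmetric part. The columns of $V^{(0)}$ are the $r$ leading unit eigenvectors of $\tilde M$, each multiplied by the square root of its eigenvalue.

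\begin{lemma}\label{lem:init}
If \eqref{eq:H} holds and $\|E\|_2<\kappa_\mu\sigma/2$, then $V^{(0)}$ is well defined and
\[
d^2(V^{(0)},V^*)\le\frac{16\,r\|E\|_2^2}{\kappa_\mu^2\,\sigma}.
\]
\end{lemma}

\paragraph{One gradient step.}
The next lemma is the core of the proof. It holds at every $V$, however far from $V^*$.

\begin{lemma}\label{lem:step}
Suppose \eqref{eq:H} holds, $\eta>0$ and $4\eta\kappa_L\|V\|_2^2\le1$. With $d=d(V,V^*)$,
\[
d^2\big(V-\eta\nabla f(V),V^*\big)\le\Big[1-2\eta\big(\kappa_\mu\sigma_r(V)^2-\kappa_Ld^2\big)\Big]d^2+\frac{2\eta}{\kappa_\mu}\es^2 .
\]
\end{lemma}

Iterating this bound gives the main theorem.

\begin{theorem}\label{thm:nonconvex}
Assume (EC) and (SC). There are $c_0,c_1>0$, depending only on $\rho_0,c_{\min},c_{\max}$ and $\sigma$, such that for $m\ge c_0rp$ the following holds with probability at least $1-4e^{-c_1m/r}$. For every step size
\begin{equation}\label{eq:eta}
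0<\eta\le\big[8\kappa_L\|V^{(0)}\|_2^2\big]^{-1}
\end{equation}
and every $T\ge0$,
\begin{equation}\label{eq:main}
d^2(V^{(T)},V^*)\le\beta^Td^2(V^{(0)},V^*)+\frac{C}{\kappa_\mu^2}\,\es^2,
\end{equation}
where $\beta=1-\eta\kappa_\mu\sigma\in(0,1)$ and $C=2/\sigma$.
\end{theorem}

The statement in \cite{source} is \eqref{eq:main} for sufficiently large $m$, with $\beta<1$ and $C$ unspecified. The proof there takes $m$ of order $p^2$.

\paragraph{The step size.}
The condition printed in \cite{source} is
\begin{equation}\label{eq:printed}
\eta\le\big[32\|M^{(0)}\|_2^2(\kappa_\mu+\kappa_L)\big]^{-1}.
\end{equation}
In the result of \cite{ygk} on which that proof rests, the squared norm is that of the initial \emph{factor}. So $\|M^{(0)}\|_2^2$ should read $\|V^{(0)}\|_2^2$, or alternatively $\|M^{(0)}\|_2$. Since $\|V^{(0)}\|_2^2\le\|M^{(0)}\|_2$, our range \eqref{eq:eta} contains both corrected ranges. It also contains the printed range whenever $\|M^{(0)}\|_2\ge1/4$.

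For small $M^*$ the printed statement is false. The next proposition shows this, and shows that \eqref{eq:eta} can in general be enlarged by at most a constant factor. It plays no role in the proofs of the theorems.

\begin{proposition}\label{prop:step}
Let the graph be a perfect matching, and let $p=2$, $r=1$, $\Sigma_j=I$ and $M^*=\diag(\theta,0)$ with $0<\theta<1$. Then (EC) and (SC) hold. Take $\eta=2/\theta$ and fix any $C\ge0$. With probability tending to one as $m\to\infty$,
\[
\sup_Td^2(V^{(T)},V^*)>d^2(V^{(0)},V^*)+C\es^2 .
\]
If $\theta\le1/200$, this step size satisfies \eqref{eq:printed} with probability tending to one.
\end{proposition}

\section{Conclusion}

Learning a Gaussian embedding from one observation rests on the concentration of two quadratic forms and on an inequality for linear least squares. The dependence among the nodes enters the concentration bound only through $\|A\|_2$ and $\|\Sigma_{\col}\|_2$. Lemmas~\ref{lem:conc} and~\ref{lem:init} also show that the initialization already has error of order $\sqrt{rp/m}$, so the gradient steps are not needed to reach that rate. The cancellation in Lemma~\ref{lem:step} uses the quadratic loss, and we make no claim for other exponential families.

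\appendix

\section{Technical proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:conc}.}

\begin{proof}
Fix $k\in\{1,2\}$ and a unit vector $v\in\RR^p$. The vector $X^\top v$ is centered Gaussian with covariance $\Gamma=(I\otimes v)^\top\Sigma_{\col}(I\otimes v)\preceq\rho_0^2I$. Diagonalizing $\Gamma^{1/2}A^k\Gamma^{1/2}$ gives, in distribution,
\begin{equation}\label{eq:chi}
v^\top XA^kX^\top v=\rho_0^{k+2}\sum_{i=1}^ma_ig_i^2,\qquad|a_i|\le1,
\end{equation}
with independent standard normal $g_i$. For $|s|\le1/4$ we have $\log\EE e^{s(g_i^2-1)}=-s-\frac12\log(1-2s)\le2s^2$. For $0<\epsilon\le1$, Markov's inequality with $s=\pm\epsilon/4$ therefore gives
\[
\PP\Big(\Big|\sum_ia_i(g_i^2-1)\Big|>m\epsilon\Big)\le2e^{-m\epsilon^2/8}.
\]
Take a union bound over $k$ and $v\in\mathcal N$. With probability at least $1-4\cdot9^pe^{-m\epsilon^2/8}$,
\[
\|S-\EE S\|_2\le2\rho_0^3\epsilon,\qquad\|H-\EE H\|_2\le2\rho_0^4\epsilon .
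\]

Since $S=\frac1m\sum_jx_j(\sum_{k\in c_j}x_k)^\top$, conditioning each term on $x_{c_j}$ gives $\EE S=M^*\EE H$. Hence
\[
E=(S-\EE S)-M^*(H-\EE H).
\]
Also $\|M^*\|_2\le\|\EE S\|_2/c_{\min}\le\rho_0^3/c_{\min}$, by \eqref{eq:chi}. Thus $\|E\|_2$ and $\|H-\EE H\|_2$ are both at most $K\epsilon$, for some $K\ge\kappa_\mu$ depending only on $\rho_0$ and $c_{\min}$. Choose $\epsilon=\delta/K$ and $c=1/(8K^2)$. Since $\delta\le c_{\min}/2$, (EC) gives \eqref{eq:H}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}.}

\begin{proof}
Let $\Delta=\hat M-M^*=\sum_i\gamma_iu_iu_i^\top$ be a spectral decomposition. The quadratic form of $\Delta$ is nonnegative on $\ker M^*$, so at most $r$ of the $\gamma_i$ are negative. On the feasible set $\|M\|_*=\tr M$, so first order optimality at $\hat M$ gives $\langle\Delta H-E+\lambda I,\Delta\rangle\le0$. Each number $u_i^\top Eu_i-\lambda$ lies in $[-2\lambda,0]$. Therefore
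\[
\kappa_\mu\|\Delta\|_F^2\le\langle\Delta H,\Delta\rangle\le\sum_i\gamma_i\big(u_i^\top Eu_i-\lambda\big)\le2\lambda\sum_{\gamma_i<0}|\gamma_i|\le2\lambda\sqrt r\,\|\Delta\|_F .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:align}.}

\begin{proof}
Take a singular value decomposition $V^{*\top}V=P_1\Lambda P_2^\top$. The matrix $O=P_1P_2^\top$ maximizes $\tr(O^\top V^{*\top}V)$, so it attains $d(V,V^*)$. Put $U=V^*O$ and $D=V-U$. Then $U^\top V=P_2\Lambda P_2^\top$ is symmetric and positive semidefinite.

For any $B\in\RR^{p\times r}$ such that $B^\top D$ is symmetric,
\[
\|BD^\top+DB^\top\|_F^2=2\|BD^\top\|_F^2+2\tr\big((B^\top D)^2\big)\ge2\sigma_r(B)^2\|D\|_F^2 .
\]
The choice $B=V$ gives the first inequality. The choice $B=V+U$ gives the second, because then $BD^\top+DB^\top=2(VV^\top-M^*)$ and $B^\top B\succeq U^\top U\succeq\sigma I$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:init}.}

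\begin{proof}
Let $a=\|E\|_2/\kappa_\mu<\sigma/2$. Since $M^{(0)}-M^*=H^{-1}E^\top$, we have $\|\tilde M-M^*\|_2\le a$. By Weyl's inequality, $r$ eigenvalues of $\tilde M$ exceed $a$ and the others lie in $[-a,a]$. So $V^{(0)}$ is well defined, and $V^{(0)}V^{(0)\top}-M^*$ has spectral norm at most $2a$. Its rank is at most $2r$, so its squared Frobenius norm is at most $8ra^2$. Now apply the second inequality of Lemma~\ref{lem:align}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}.}

\begin{proof}
Take $D$ from Lemma~\ref{lem:align}, and define the linear map $JZ=(VZ^\top+ZV^\top)Y$ on $\RR^{p\times r}$. This is the derivative at $V$ of the residual $(VV^\top-M^*)Y-Q$ in \eqref{eq:loss}. Since $M^*=(V-D)(V-D)^\top$, the residual equals $JD-(DD^\top Y+Q)$. Let $w$ be the orthogonal projection of $DD^\top Y+Q$ onto the range of $J$. The adjoint $J^*$ vanishes on the orthogonal complement of that range, so
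\[
\nabla f(V)=J^*(JD-w).
\]
By \eqref{eq:Y}, $\eta\|J\|^2\le4\eta\kappa_L\|V\|_2^2\le1$. Hence
\begin{align*}
d^2\big(V-\eta\nabla f(V),V^*\big)&\le\|D-\eta J^*(JD-w)\|_F^2\\
&\le d^2-2\eta\langle JD,JD-w\rangle+\eta\|JD-w\|_F^2\\
&=d^2-\eta\|JD\|_F^2+\eta\|w\|_F^2 .
\end{align*}
By \eqref{eq:Y} and Lemma~\ref{lem:align}, $\|JD\|_F^2\ge2\kappa_\mu\sigma_r(V)^2d^2$. Since $w$ lies in the range of $J$, it has the form $WY$ with $W$ symmetric of rank at most $2r$. Using $E=QY^\top$ and \eqref{eq:Y},
\[
\|w\|_F^2=\langle DD^\top Y,w\rangle+\langle E,W\rangle\le\Big(\sqrt{\kappa_L}\,d^2+\frac{\es}{\sqrt{\kappa_\mu}}\Big)\|w\|_F .
\]
Thus $\|w\|_F^2\le2\kappa_Ld^4+2\es^2/\kappa_\mu$, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nonconvex}.}

\begin{proof}
Apply Lemma~\ref{lem:conc} with $\delta=\kappa_\mu\min\big\{1,\frac\sigma{16}\sqrt{\kappa_\mu/(r\kappa_L)}\big\}$. Since $\delta^2$ is at least a constant times $1/r$, its event has the stated probability for $m\ge c_0rp$. We work on this event and write
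\[
d_t=d(V^{(t)},V^*),\qquad R^2=\frac{\kappa_\mu\sigma}{16\kappa_L},\qquad b^2=\frac{2\es^2}{\kappa_\mu^2\sigma}.
\]
Lemma~\ref{lem:init} gives $d_0\le R$, and $\es^2\le2r\delta^2$ gives $b\le R$.

Suppose $d_t\le R$. Because $\kappa_L\ge4\kappa_\mu$, we have $R\le\sigma_r(V^*)/8$. By Weyl's inequality, each singular value of $V^{(t)}$ and of $V^{(0)}$ lies between $7/8$ and $9/8$ times the corresponding one of $V^*$. Together with \eqref{eq:eta}, this gives $0<\beta<1$ and
\[
\|V^{(t)}\|_2^2\le2\|V^{(0)}\|_2^2,\qquad
\kappa_\mu\sigma_r(V^{(t)})^2-\kappa_Ld_t^2\ge\Big(\frac{49}{64}-\frac1{16}\Big)\kappa_\mu\sigma\ge\frac{\kappa_\mu\sigma}2 .
\]
So Lemma~\ref{lem:step} applies and yields
\[
d_{t+1}^2\le\beta d_t^2+(1-\beta)b^2\le R^2 .
\]
By induction this holds for every $t$. Hence $d_T^2\le\beta^Td_0^2+(1-\beta^T)b^2$, which implies \eqref{eq:main}.
\end{proof}

\subsection{Proof of Proposition \ref{prop:step}.}

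\begin{proof}
Here $\Sigma_{\col}=(I-A\otimes M^*)^{-1}$ and $A^2=I$, and the $m/2$ matched pairs are independent and identically distributed. With $h=(1-\theta^2)^{-1}>1$, we have $\EE H=\diag(h,1)$ and $\EE S=\diag(\theta h,0)$. So (EC) and (SC) hold with $c_{\min}=1$, $c_{\max}=h$ and $\rho_0=(1-\theta)^{-1/2}$.

By the law of large numbers, $(S,H)\to(\EE S,\EE H)$ in probability. Hence $\es\to0$, $d(V^{(0)},V^*)\to0$ and $\|M^{(0)}\|_2\to\theta$ in probability. If $\theta\le1/200$, then $\kappa_\mu+\kappa_L<3$ and $2/\theta<1/(96\theta^2)$, which proves the last claim.

\emph{Iterates that stay close must start at a stationary point.} The gradient $\nabla f(v)=(vv^\top H+Hvv^\top-2S)v$ is a polynomial in $(v,S,H)$. At $(\pm V^*,\EE S,\EE H)$ it vanishes, and there $\eta\nabla^2f=2\diag(4h,1+h)\succeq4I$. Suppose the inequality in the proposition fails. Then all iterates lie within $o_P(1)$ of $\{\pm V^*\}$, uniformly in $t$, and so all steps are uniformly $o_P(1)$. Outside an event of vanishing probability, $\eta\nabla^2f\succeq3I$ on every segment $[V^{(t)},V^{(t+1)}]$. Integrating the Hessian along the segment gives
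\[
\|\nabla f(V^{(t+1)})\|_2\ge2\|\nabla f(V^{(t)})\|_2 .
\]
The gradients are bounded, so $\nabla f(V^{(0)})=0$.

\emph{This has vanishing probability.} The matrices $H\pm S$ equal $\frac1m\sum(x_j\pm x_k)(x_j\pm x_k)^\top$, summed over the matched pairs. They are independent Wishart matrices, so $(S,H)$ has a density for $m\ge4$. On a small fixed ball around $(\EE S,\EE H)$ the leading eigenvalue of $\tilde M$ is simple and positive, so $\|\nabla f(V^{(0)})\|_2^2$ is a real analytic function of $(S,H)$. Its zero set is null unless it vanishes identically.

To exclude that, take $H=\EE H$ and $S=\EE S+sF$, where $F=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. Then $\tilde M=M^*+\frac{1+h}{2h}sF$ and $V^{(0)}V^{(0)\top}=\tilde M+O(s^2)$. Therefore
\[
\nabla f(V^{(0)})=\frac{(h-1)^2}{2h}\,sFV^{(0)}+O(s^2),
\]
which is nonzero for small $s\ne0$.
\end{proof}

\end{document}
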